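\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Initial data and sample Lyapunov exponents]{On the Dependence of
Sample Lyapunov Exponents on the Initial Data for Switching Heat Equations
with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how the sample Lyapunov exponent of a linear Dirichlet heat equation
with Markovian switching, Wiener noise and jumps depends on the deterministic
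initial datum. The coefficients are continuous in space, the jumps have finite
intensity and multiply the solution by factors bounded away from zero and
infinity, and at least one randomly acting coefficient is not constant in
space. We prove that: (i) on an interval exactly $\lfloor k/2\rfloor+1$
exponents occur, where $k$ is the greatest common divisor of the frequencies of
the coefficients, and the exponent of a datum is determined by its Fourier
modes modulo $k$; (ii) on a smooth bounded planar domain other than a band of
constant width, a datum has less than the top exponent if and only if its
average over the Euclidean symmetries of the equation vanishes, while on bands
this can fail; (iii) on a smooth bounded domain of any dimension, nonzero data
with less than the top exponent can exist only if the randomly acting
coefficients are constant on the leaves of a nontrivial equidistant partition.
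\end{abstract}

\maketitle

\section{Introduction}

Linear stochastic partial differential equations (SPDEs) describe heat or
population density in a medium whose reaction rate is random. Abrupt changes of
regime are modelled by a Markov chain, small fluctuations by a Wiener process,
and shocks by a Poisson random measure. The basic example is a rod of length
$\pi$ with cooled ends and a switching heat source,
\begin{equation*}
\frac{\partial X}{\partial t}=\frac{\partial^2X}{\partial x^2}
+\alpha_{r(t)}X,\qquad X(t,0)=X(t,\pi)=0.
\end{equation*}
Yuan and Bao \cite{yb} added Wiener noise and jumps to this model, and studied
on a smooth bounded domain $\cO$ the equation
\begin{equation}\label{eq}
\begin{split}
dX(t)&=[\Delta X(t)+\alpha_{r(t)}X(t)]dt+\beta_{r(t)}X(t)dW(t)\\
&\quad+\int_0^\infty\gamma_{r(t)}(y)X(t^-)\tilde N(dt,dy),\qquad
X|_{\partial\cO}=0,\quad X(0)=u.
\end{split}
\end{equation}
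Their coefficients do not depend on the space variable. They found that the
sample Lyapunov exponent
\begin{equation*}
\Lambda(u)=\lim_{t\to\infty}\frac1t\ln\|X(t)\|
\end{equation*}
of a deterministic datum is determined by the index $n_0$ of its first nonzero
Fourier coefficient \cite[Theorem 4.3]{yb}; see Kwieci\'nska \cite{kw} for
Wiener noise alone. In particular, even an unstable system has an
infinite-dimensional space of decaying initial profiles. In this paper we ask
which profiles still have less than the top exponent when the randomness acts
unevenly in space.

For positive data the exponent is well understood, e.g., Mierczy\'nski and Shen
\cite{ms} and Khoshnevisan, Kim and Mueller \cite{kkm}. For data of arbitrary
sign, Hairer and Rosati \cite{hr} proved that the exponent does not depend on
the datum, for a class of equations and systems on the torus driven by
sufficiently non-degenerate, translation invariant Wiener noise. In finite
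dimensions, Furstenberg and Kifer \cite{fk} showed that the exceptional data
form non-random invariant subspaces. These results do not say which invariant
subspaces a heat equation can have when the randomness is as degenerate as a
two-state chain, or one Wiener process acting on a small patch.

We let $\alpha_i,\beta_i,\gamma_i(y)$ in \eqref{eq} be continuous functions of
$x$. Under the assumptions (H1)--(H3) of Section 2, whose only non-degeneracy
requirement is that one randomly acting coefficient is not constant, we obtain
the following. (i) On the rod, $n_0$ must be replaced by the least positive
integer which is congruent, up to sign, to an excited mode modulo $k$. Here $k$
is the greatest common divisor of the frequencies of the coefficients (Theorem
\ref{rod}). (ii) On a smooth planar domain which is not a band of constant
width, all nonzero data have the same exponent if and only if the equation has
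no Euclidean symmetry, and in general the exceptional data are those with zero
average over the symmetry group (Theorem \ref{plane}). Bands are true
exceptions (Example \ref{band}). (iii) In every dimension, exceptional data
force an equidistant partition of the domain (Theorem \ref{criterion}), and one
generic bump, however small, removes them all (Example \ref{bump}). We give no
classification in dimension three or more. Unlike \cite{yb}, we allow only
bounded jumps of finite intensity.

Our approach is to reduce the question to the operators which commute with the
equation, and to study them by means of the \emph{wave} equation. That waves
turn projections onto subdomains into distance functions is the idea of
Belishev's boundary control method \cite{bel}, and rests on Tataru's unique
continuation theorem \cite{tat}. It leads us to equidistant partitions, for
which we refer to Kapovitch and Lytchak \cite{kl}. Discrete partitions were
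studied by Lange \cite{lan}, those of the whole plane and the sphere were
classified by Sukhorebska \cite{suk}, and discs and bands arise in a related
problem of Crasta and Fragal\`a \cite{cf}. We need a classification for domains
whose boundary is not known to be a union of leaves, and we prove it in Lemma
\ref{geometry}.

\section{Preliminaries}

Let $H=L^2(\cO)$ be the real Hilbert space with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and put $M=\overline\cO$. Let
$r(t)$ be an irreducible Markov chain on $\mathbb S=\{1,\dots,m\}$, $W$ a real
Wiener process, and $N$ a Poisson random measure with intensity
$dt\,\lambda(dy)$ and compensated measure $\tilde N$. They are assumed to be
independent. The cases $m=1$, $\beta=0$ and $\lambda=0$ are allowed. Our
standing assumptions are:
\begin{enumerate}
\item[(H1)] $\cO\subset\R^d$ is a bounded connected open set with $C^\infty$
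boundary.
\item[(H2)] $\alpha_i,\beta_i,\gamma_i(y)\in C(M)$, the maps
$y\mapsto\gamma_i(y)$ are measurable, $\lambda$ is finite, $\gamma_i(y)>-1$,
and $\ln(1+\gamma_i(y))$ is bounded uniformly in $x$ and $y$.
\end{enumerate}
After discarding a $\lambda$-null set, we may suppose that each $\gamma_i(y)$
lies in the support of the image of $\lambda$ in $C(M)$ under $\gamma_i$. A
closed condition on $\gamma_i(y)$ then holds for all $y$ once it holds for
almost all $y$. The \emph{randomly acting coefficients} are the members of
\begin{equation*}
\cC:=\{\alpha_i-\alpha_j,\ \beta_i,\ \gamma_i(y)\}_{i,j,y}.
\end{equation*}
In Sections 4 and 5 we also assume:
\begin{enumerate}
\item[(H3)] Some member of $\cC$ is not a constant function.
\end{enumerate}

Put $A=\Delta+\alpha_1$, with Dirichlet conditions. Let $\cN$ be the algebra of
bounded operators on $H$ which commute with all $e^{tA}$ and with
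multiplication by every member of $\cC$. It is closed under adjoints. A closed
subspace is called \emph{invariant} if its orthogonal projection lies in $\cN$.
By uniqueness of mild solutions, $\cN$ commutes with the solution operators of
\eqref{eq}.

The rest of this section does not use the smoothness of $\partial\cO$. Extend
$(r,W,N)$ to negative times, with $r$ stationary. The unit time shift $\theta$
is ergodic, and almost sure statements hold for each initial regime. Let
$V_i=\alpha_i-\frac12\beta_i^2-\int\gamma_i(y)\lambda(dy)$. By the Feynman--Kac
formula, the solution operator $\Phi(s,t)$ has the kernel
\begin{equation}\label{fk}
\begin{split}
p_{t-s}(x,z)\,\mathbf E\exp\Big\{&\int_s^tV_{r(\tau)}(\mathsf B_\tau)d\tau
+\int_s^t\beta_{r(\tau)}(\mathsf B_\tau)dW(\tau)\\
&+\int_s^t\!\!\int_0^\infty\ln\big(1+\gamma_{r(\tau)}(y)(\mathsf B_\tau)\big)
N(d\tau,dy)\Big\},
\end{split}
\end{equation}
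where $p$ is the Dirichlet heat kernel and $\mathbf E$ averages over the
associated bridge $\mathsf B$ from $(s,z)$ to $(t,x)$. For a fixed path, the
exponential has second moment at most $e^{C(t-s)}$, and its exponent has mean
at least $-C(t-s)$. Hence $\Phi_n:=\Phi(0,n)$ is Hilbert--Schmidt with an
almost everywhere positive kernel, and $\mathbb E\|\Phi_1\|^2<\infty$. Jensen's
inequality gives $\mathbb E\ln\langle\Phi_n\phi,\phi\rangle\ge-C'n$ for the
normalized Dirichlet ground state $\phi$.

By Ruelle's multiplicative ergodic theorem \cite{rue}, the limit
\begin{equation*}
\Xi=\lim_{n\to\infty}(\Phi_n^*\Phi_n)^{1/2n}
\end{equation*}
exists in norm a.s. It is compact, and its eigenvalues
$e^{\Lambda_1}\ge e^{\Lambda_2}\ge\cdots$, repeated according to multiplicity,
are non-random. Moreover $\ell(u):=\lim n^{-1}\ln\|\Phi_nu\|$ exists for all
$u$, and for $u\ne0$ the number $e^{\ell(u)}$ is the largest eigenvalue whose
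eigenspace is not orthogonal to $u$. By the preceding paragraph
$\Lambda_1>-\infty$. Note that $\Xi$ commutes with $\cN$.

For fixed $u$, $\ell(u)$ is a.s.\ the limit in continuous time as well. Indeed,
$e^{-Ct}\|X(t)\|^2$ is a supermartingale for a suitable $C$. So for $a<b$ the
probability that $\|X(s)\|\le e^{an}$ and $\|X(t)\|\ge e^{bn}$ for some
$n\le s\le t\le n+1$ is at most $e^{C-2(b-a)n}$. It remains to apply the
Borel--Cantelli lemma for all rational $a<b$.

We need versions for \eqref{eq} of the random Krein--Rutman theorem (cf.\
\cite{ms}) and of the theorem of Furstenberg and Kifer \cite{fk}.

\begin{lemma}\label{simple}
We have $\Lambda_1>\Lambda_2$, and the top eigenvector of $\Xi$ can be chosen
nonnegative.
\end{lemma}

\begin{proof}
Let $E(\omega)$ be the top eigenspace, $q$ its dimension and $E_+(\omega)$ the
cone of its nonnegative elements. Since $E^\perp=\{\ell<\Lambda_1\}$, we have
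$\Phi_1^*E_+(\theta\omega)\subset E_+(\omega)$. The projection $\Pi_n$ onto the
top $q$ eigenvectors of $\Phi_n^*\Phi_n$ converges in norm to the projection
onto $E$, and its range contains a nonnegative unit vector. Thus
$E_+\ne\{0\}$. Applying $\Phi_1^*$, we see that $E_+$ contains a strictly
positive function.

By the semi-invertible Oseledets theorem \cite[Theorem 2.10]{gq}, $E^\perp$ has
a measurable $q$-dimensional complement $E'$ with
$\Phi_1E'(\omega)=E'(\theta\omega)$. As $\Pi_n$ is bounded below on $E'$
uniformly for large $n$,
\begin{equation}\label{low}
\|\Phi_nu\|\ge e^{n\Lambda_1-o(n)}\|u\|\quad\text{uniformly in }u\in E'.
\end{equation}
Suppose that $q\ge2$. Let $\eta(\omega)$ be the maximum of
$\langle|\Phi_1u|,v\rangle/\langle\Phi_1|u|,v\rangle$ over the unit vectors
$u\in E'(\omega)$, $v\in E_+(\theta\omega)$ with $\langle\Phi_1u,v\rangle=0$.
Any such $u$ changes sign, so $\eta<1$ by positivity of the kernel and
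compactness. Also
\begin{equation*}
c(\omega):=\max_{v\in E_+,\,\|v\|=1}\ \min_{u\in E',\,\|u\|=1}
\langle|u|,v\rangle>0.
\end{equation*}
Given $n$, take $v$ attaining $c(\theta^n\omega)$, and a unit vector
$u\in E'(\omega)$ with $\langle\Phi_nu,v\rangle=0$. The definition of $\eta$,
applied to the pairs $\Phi_ju$, $\Phi(j+1,n)^*v$, gives
\begin{equation*}
c(\theta^n\omega)\|\Phi_nu\|\le\langle|\Phi_nu|,v\rangle
\le\|\Phi_n\|\prod_{j=0}^{n-1}\eta(\theta^j\omega).
\end{equation*}
The product decays exponentially by the ergodic theorem, while
$c(\theta^n\omega)\not\to0$ by recurrence. This contradicts \eqref{low}.
\end{proof}

\begin{lemma}\label{filtration}
For each $u\in H$, $\ell(u)$ is a.s.\ equal to a constant
$\Lambda(u)\in[-\infty,\Lambda_1]$ which does not depend on $r(0)$. For each
$a\in\R$ the set $\{\Lambda\le a\}$ is an invariant subspace. If $V\ne\{0\}$ is
invariant, then $\sup_V\Lambda=\ln\|\Xi|_V\|$ a.s.
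\end{lemma}

\begin{proof}
Fix $a$ and the initial regime $i$. Let $\Pi$ be the spectral projection of
$\Xi$ for $(e^a,\infty)$, and put
$\zeta(u)=\mathbb P_i(\ell(u)>a)=\mathbb P_i(\Pi u\ne0)$. The function $\zeta$
is lower semicontinuous, $F_i=\{\zeta=0\}$ is a closed subspace, and $\zeta$ is
constant on its cosets. Let $\tau_1<\tau_2<\cdots$ be those rings of an
independent Poisson clock at which $r=i$. By the strong Markov property and
martingale convergence,
\begin{equation}\label{levy}
\zeta(u)=\mathbb E_i\zeta(X(\tau_1)),\qquad
\zeta(X(\tau_n))\to\mathbf 1_{\{\ell(u)>a\}}\quad\text{a.s.}
\end{equation}

Let $\mathfrak s$ be the ordered list of the switches, marked jumps and rings
up to $\tau_1$, without their times. Given $\mathfrak s$, the waiting times are
independent exponential variables. Put
$A_j=\Delta+\alpha_j-\int\gamma_j(y)\lambda(dy)$. Given $\mathfrak s$ and the
times, the Wiener chaos kernels of $X(\tau_1)$ have the form
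\begin{equation}\label{word}
e^{t_nA_{i_n}}b_n\cdots e^{t_1A_{i_1}}b_1e^{t_0A_i}u.
\end{equation}
Here each $b_l$ is $1$ (a switch or a ring), a jump factor $1+\gamma_j(y)$, or
an inserted factor $\beta_j$, with $j$ the current regime. Let
$R_{\mathfrak s}(u)$ be the closed span of \eqref{word} over all insertions and
all positive $t_0,\dots,t_n$. Then $X(\tau_1)\in R_{\mathfrak s}(u)$, and we
claim that
\begin{equation}\label{zeroone}
\mathbb P_i(\langle X(\tau_1),v\rangle=0\mid\mathfrak s)=0
\quad\text{if }v\not\perp R_{\mathfrak s}(u).
\end{equation}
For such $v$, the inner product of $v$ with one of the expressions \eqref{word}
is a nonzero analytic function of $(t_0,\dots,t_n)$. So for almost all waiting
times $Z=\langle X(\tau_1),v\rangle$ is a nonzero Wiener functional. Its $n$th
chaos has squared norm at most $C^{n+1}/n!$, so $Z$ is the image of an $L^2$
functional under the Ornstein--Uhlenbeck semigroup at time one. Expand $W$ in
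independent Gaussian variables. By Mehler's formula, $Z$ is analytic in any
finite number of them when the others are fixed. Thus $\{Z=0\}$ is a tail event
up to null sets, and \eqref{zeroone} follows from Kolmogorov's zero-one law.

By \eqref{levy} and \eqref{zeroone}, with $\Pi'$ an independent copy of $\Pi$,
\begin{equation}\label{reach}
\zeta(u)=\mathbb P_i\big(\Pi'R_{\mathfrak s}(u)\ne\{0\}\big).
\end{equation}
If $u\in F_i$, it follows that $R_{\mathfrak s}(u)\subset F_i$ for almost every
$\mathfrak s$. Take lists which visit the regime $j$ and contain at most one
jump, and let the unwanted times in \eqref{word} tend to zero. We find that
$F_i$ is stable under the self-adjoint operators $e^{tA_j}$, $\beta_j$ and
$\gamma_j(y)$. Hence it is invariant. Solutions do not leave an invariant
subspace and the chain visits every regime, so $F=F_i$ does not depend on $i$.

Let $Q$ be an eigenprojection of $A_i$. Varying $t_0$ shows that
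$R_{\mathfrak s}(Qu)\subset R_{\mathfrak s}(u)$, so $\zeta(u)\ge\zeta(Qu)$ by
\eqref{reach}. Also $R_{\mathfrak s}(u)$ contains $bQu$, where $b>0$ is the
product of the jump factors. If $Qu\ne0$, then $\langle bQu,Qu\rangle>0$, and
\eqref{zeroone} gives $QX(\tau_1)\ne0$ a.s.

Now let $0\ne u\in F^\perp$ and choose $Q$ with $Qu\ne0$. The space
$QF^\perp\subset F^\perp$ is finite-dimensional, so $\zeta\ge c>0$ on its
nonzero elements. Therefore $\zeta(X(\tau_n))\ge\zeta(QX(\tau_n))\ge c$ for all
$n$, and $\zeta(u)=1$ by \eqref{levy}. Thus $\zeta$ is $0$ on $F$ and $1$
elsewhere, which proves the first two assertions. For the last one, note that a
countable dense subset of $V$ cannot be orthogonal to the top eigenspace of
$\Xi|_V$.
\end{proof}

\section{A Criterion for Independence of the Initial Data}

Let $\dist$ be the distance in $M$ given by the lengths of paths in $M$, and
write $\rho_L=\dist(\cdot,L)$. A partition of $M$ into closed sets, called
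\emph{leaves}, is \emph{equidistant} if, for each leaf $L$, the function
$\rho_L$ is constant on every leaf. We write $L_x$ for the leaf of $x$, and
$x\sim x'$ if $L_x=L_{x'}$.

Let $\cD$ be the set of $f\in C(M)$ for which multiplication by $f$ commutes
with $\cN$. It is a closed unital algebra containing $\cC$. The \emph{partition
of the equation} is defined by declaring $x\sim x'$ if $f(x)=f(x')$ for all
$f\in\cD$. By the Stone--Weierstrass theorem, $\cD$ consists of all continuous
functions which are constant on its leaves.

\begin{theorem}\label{criterion}
Let (H1) and (H2) hold. Then the partition of the equation is equidistant. If
every point of some ball in $\cO$ is a leaf, then
\begin{equation}\label{all}
\lim_{t\to\infty}\frac1t\ln\|X(t)\|=\Lambda_1\quad\text{a.s., for every
deterministic }u\ne0.
\end{equation}
In particular, \eqref{all} holds if the partition into points is the only
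equidistant partition on whose leaves all members of $\cC$ are constant.
\end{theorem}

\begin{remark}
The last condition involves neither the strength of the noise, nor the
switching rates, nor the potential $\alpha_1$.
\end{remark}

We shall use the following property of waves. For an open set $U\subset\cO$,
put $U^t=\{x\in\cO:\dist(x,U)<t\}$. Then, for $v\in H$,
\begin{equation}\label{wave}
v=0\text{ on }U^t\iff\cos(s\sqrt{-A})v=0\text{ on }U\text{ for all }|s|<t.
\end{equation}
The direct implication is the finite speed of propagation. The converse
follows, after mollifying in $s$, from the global form of Tataru's theorem
\cite{tat} (see also \cite[Section 3]{ll}): a finite energy solution of the
wave equation with a bounded time-independent potential which vanishes on
$(-t,t)\times U$ vanishes wherever $\dist(x,U)<t-|s|$. Taking $t$ large, we
obtain for every ball $B\subset\cO$ that
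\begin{equation}\label{sep}
P\in\cN,\quad\mathbf 1_BP=0\quad\Longrightarrow\quad P=0.
\end{equation}

\begin{lemma}\label{local}
Let $B\subset\cO$ be a ball and $g_1,\dots,g_q$ Euclidean isometries. Assume
that the balls $g_aB$ are disjoint subsets of $\cO$, and that
$L_x=\{g_1x,\dots,g_qx\}$ for $x\in B$. Then for each $P\in\cN$ there are
constants $p_{ab}$ such that, on $B$,
\begin{equation*}
(Pu)\circ g_a=\sum_bp_{ab}\,u\circ g_b,\qquad
p_{ab}(\alpha_1\circ g_a-\alpha_1\circ g_b)=0.
\end{equation*}
In particular, $P$ commutes with $\alpha_1$ on $\bigcup_ag_aB$.
\end{lemma}

\begin{proof}
For $\varphi\in C_c(B)$, the function $\sum_a\varphi\circ g_a^{-1}$ lies in
$\cD$. Hence the first formula holds with $p_{ab}\in L^\infty(B)$. For
$\varphi,\psi\in C_c^\infty(B)$, insert $u=\varphi\circ g_b^{-1}$ and
$v=\psi\circ g_a^{-1}$ in $\langle PAu,v\rangle=\langle Pu,Av\rangle$. This
gives
\begin{equation*}
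\int_Bp_{ab}(\psi\Delta\varphi-\varphi\Delta\psi)
=\int_Bp_{ab}(\alpha_1\circ g_a-\alpha_1\circ g_b)\varphi\psi.
\end{equation*}
The left side is antisymmetric in $(\varphi,\psi)$ and the right side is
symmetric, so both vanish. Taking $\psi=1$ and $\psi=x_j$ near the support of
$\varphi$ yields $\Delta p_{ab}=\Delta(x_jp_{ab})=0$. Thus $\nabla p_{ab}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Let $L$ be a leaf. As $\cD$ is separable, it contains a function $f\ge0$ with
zero set $L$. Put $U=\{f<\varepsilon\}\cap\cO$. Every $P\in\cN$ commutes with
$\mathbf 1_U$ and with $\cos(s\sqrt{-A})$. By \eqref{wave}, both $P$ and $P^*$
preserve the space of functions vanishing on $U^t$. So $P$ commutes with all
$\mathbf 1_{U^t}$, and hence with $\dist(\cdot,U)$. As $\varepsilon\to0$ this
function tends uniformly to $\rho_L$. Thus $\rho_L\in\cD$, and the partition is
equidistant.

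If all points of a ball are leaves, then Lemma \ref{local} with $q=1$ and
\eqref{sep} show that $\cN$ consists of scalars. Now \eqref{all} follows from
Lemma \ref{filtration}.
\end{proof}

We record some elementary properties of an arbitrary equidistant partition. The
set $Y$ of leaves, with the distance between leaves, is a compact geodesic
space. The quotient map $\sigma:M\to Y$ sends each ball onto a ball of the same
radius. In particular $\sigma$ is open, and if there is more than one leaf then
all leaves have empty interior.
\begin{enumerate}
\item[(E1)] If $x\sim x'$ and $z\in M$, there is $z'\sim z$ with
$\dist(x',z')\le\dist(x,z)$. By subdivision and the Arzel\`a--Ascoli theorem, a
$1$-Lipschitz path in $Y$ has a $1$-Lipschitz lift through any point lying over
it.
\end{enumerate}
A unit speed path is called \emph{horizontal} if $\sigma$ maps it
isometrically. Horizontal paths are shortest paths, so they are straight inside
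$\cO$. Lifts of geodesics of $Y$ are horizontal, and so is a shortest path from
a point to a leaf.
\begin{enumerate}
\item[(E2)] Let $x\sim x'$ be points of $\cO$, possibly equal, which are
isolated in their leaf. If $|v|=|v'|$ is small and $0<t\le1$, then
$x+v\sim x'+v'$ if and only if $x+tv\sim x'+tv'$.
\end{enumerate}
Indeed, the segment $[x,x+v]$ is horizontal. Lift its image through $x'+v'$, or
through $x'+tv'$. The lift is a straight segment with an end in $L_x$, and this
end must be $x'$.

\begin{example}\label{bump}
Let $d$ be arbitrary. Suppose that some $f\in\cC$ attains its maximum only at
an interior point, say $0$, and is $C^3$ near it. Suppose also that its Hessian
at $0$ has distinct eigenvalues, and that the third derivative of $f$ at $0$
along each of the unit eigenvectors $v_1,\dots,v_d$ is nonzero. Then
\eqref{all} holds, whatever the other coefficients are.

To see this, note that $\{0\}$ is a leaf. If $v\sim v'$ and $v$ is small, then
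$|v|=|v'|$, and $f(tv)=f(tv')$ for $0<t\le1$ by (E2). So the quadratic and the
cubic Taylor terms of $f$ agree at $v$ and $v'$. Order the eigenvalues
decreasingly. The quadratic term shows that $\varepsilon v_1$ can be equivalent
only to $\pm\varepsilon v_1$, and the cubic term excludes the minus sign. Thus
$\{\varepsilon v_1\}$ is a leaf, and equivalent points near $0$ have the same
component along $v_1$. Repeating the argument in $v_1^\perp$, and so on, we
find that every point near $0$ is a leaf.
\end{example}

\section{Switching-diffusion SPDEs with Jumps on a Rod}

In this section $\cO=(0,\pi)$ and $e_n(x)=\sqrt{2/\pi}\sin nx$. Put
\begin{equation*}
k:=\gcd\Big\{n\ge1:\int_0^\pi f(x)\cos nx\,dx\ne0\text{ for some }
f\in\cC\cup\{\alpha_1\}\Big\}.
\end{equation*}

\begin{theorem}\label{rod}
Let (H2) and (H3) hold. Then all the $\Lambda_n$ are finite and
$\Lambda_1>\Lambda_2>\cdots$. For every deterministic $u\ne0$,
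\begin{equation*}
\lim_{t\to\infty}\frac1t\ln\|X(t)\|=\Lambda_{n_*}\quad\text{a.s.},
\end{equation*}
where
\begin{equation*}
n_*:=\min\{n\ge1:n\equiv\pm j\ (\mathrm{mod}\ k)\text{ for some }j
\text{ with }\langle u,e_j\rangle\ne0\}.
\end{equation*}
In particular, the exponents of nonzero deterministic data are exactly the
$\Lambda_n$ with $1\le n\le k/2$ or $n=k$.
\end{theorem}

\begin{remark}
If all coefficients are constant, then $k=0$ and $n_*=n_0$, and the formula
becomes that of \cite[Theorem 4.3]{yb}. The case $k=2$ reflects the symmetry of
the rod about its midpoint. For odd $k\ge3$ the equation has exceptional data
although it has no such symmetry.
\end{remark}

The following lemma, which is also needed in Section 5, concerns an equidistant
partition of $M$ in any dimension.

\begin{lemma}\label{lines}
Let $c_1,c_2:\R\to M$ be continuous. Assume that whenever $a,b\in\{1,2\}$,
$c_a(s)\sim c_b(s')$ and $t\in\R$, there is $t'$ with $c_b(t')\sim c_a(t)$ and
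$|t'-s'|\le|t-s|$. Suppose that $c_1$ meets more than one leaf and that
$c_1(s)\sim c_2(s')$. Then the preimages of leaves are discrete, and for one
choice of sign $c_1(s+t)\sim c_2(s'\pm t)$ for all $t\in\R$.
\end{lemma}

\begin{proof}
The two curves meet the same leaves. If $L\ne L'$ are two of them, all points
of $c_a^{-1}L$ have the same distance $\delta>0$ from $c_a^{-1}L'$. Each point
of $c_a^{-1}L$ therefore borders a gap of this set of length at least
$2\delta$, so the set is discrete.

Equivalent parameters have the same distance from the preimage of any leaf.
Hence, for small $t$, the point $c_1(s+t)$ is equivalent to one of
$c_2(s'\pm t)$, and $c_2(s'+t)$ is equivalent to one of $c_1(s\pm t)$. After
reversing $c_2$ if necessary, the closed set
$T=\{t:c_1(s+t)\sim c_2(s'+t)\}$ contains an interval. Any interval in $T$
extends beyond its ends. Indeed, after a translation let
$(-\varepsilon,0]\subset T$. If a small $t>0$ were not in $T$, we would have
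\begin{equation*}
c_1(s+t)\sim c_2(s'-t)\sim c_1(s-t)\sim c_2(s'+t),
\end{equation*}
which is absurd. Thus $T=\R$.
\end{proof}

Suppose that the lemma applies to $c_1=c_2=c$, where $c$ runs back and forth
with unit speed along an arc of length $l$, starting at an end. The isometries
$g$ of $\R$ with $c\circ g\sim c$ then form a discrete group, whose orbits are
the preimages of the leaves. It contains the reflections in $0$ and $l$, so it
equals $\{t\mapsto\pm t+2jl/k':j\in\mathbb Z\}$ for some integer $k'\ge1$. We
say that the arc is \emph{folded into $k'$ pieces}.

\begin{proof}[Proof of Theorem \ref{rod}]
Let $H_j$ be the closed span of the $e_n$ with $n\equiv\pm j\pmod k$. Every
coefficient is a uniform limit of combinations of the functions $\cos nkx$,
$n\ge0$. So each $H_j$ is invariant.

By Theorem \ref{criterion}, (H3) and Lemma \ref{lines}, the partition of the
equation folds $[0,\pi]$ into some number $k'$ of pieces. Thus $\cD$ consists
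of the continuous functions of $\cos k'x$. Lemma \ref{local} with
$B=(0,\pi/k')$ shows that $\alpha_1\in\cD$. Consequently $k'$ divides $k$, and
every $P\in\cN$ commutes with $\Delta$, so that $Pe_n=p_ne_n$. Since $P$
commutes with $\cos k'x$ and $2\cos(k'x)e_n=e_{n+k'}+e_{n-k'}$, we have
$p_{n+k'}=p_n$ for $n\ge1$, and $p_{k'-n}=p_n$ for $0<n<k'$. Hence $P$ is a
scalar on each $H_j$, and the invariant subspaces are exactly the sums of
spaces $H_j$. By Lemma \ref{filtration},
\begin{equation}\label{max}
\Lambda(u)=\max\{\ln\|\Xi|_{H_j}\|:u\not\perp H_j\}.
\end{equation}

To identify these numbers we use total positivity, in the manner of Karlin and
McGregor \cite{km}; compare \cite{clm} for equations with bounded potentials.
By \eqref{fk}, the tensor power $\Phi^{\otimes q}$ is the flow of an equation
of the form \eqref{eq} on $(0,\pi)^q$, in which $V_i$, $\beta_i$ and
$\ln(1+\gamma_i(y))$ are replaced by their sums over the $q$ coordinates. These
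coefficients are symmetric. Restrict antisymmetric functions to the chamber
$\{0<x_1<\dots<x_q<\pi\}$. This turns the Dirichlet Laplacian of the cube into
that of the chamber. So $\bigwedge^q\Phi$ is the flow of an equation of the
form \eqref{eq} on the chamber, with limit operator $\bigwedge^q\Xi$.

Section 2 applies on the chamber. It gives
$\Lambda_1+\dots+\Lambda_q>-\infty$ and $\Lambda_q>\Lambda_{q+1}$. It also
shows that $\xi_1\wedge\dots\wedge\xi_q$ does not change sign there, where
$\xi_n$ is the $n$th eigenvector of $\Xi$. The function
$e_1\wedge\dots\wedge e_q$ is a nonzero multiple of
$\prod_a\sin x_a\prod_{a<b}(\cos x_a-\cos x_b)$, which is positive in the
chamber. Therefore
\begin{equation*}
\det\big(\langle\xi_a,e_b\rangle\big)_{a,b\le q}\ne0.
\end{equation*}
The eigenvalues are simple, so each $\xi_a$ lies in one of the spaces $H_j$.
The determinant can be nonzero only if each $H_j$ contains equally many of
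$\xi_1,\dots,\xi_q$ and of $e_1,\dots,e_q$. By induction, $\xi_q\in H_q$ for
every $q$. Hence $\ln\|\Xi|_{H_j}\|=\Lambda_n$, where $n$ is the least positive
integer congruent to $\pm j$. Together with \eqref{max}, this completes the
proof.
\end{proof}

\begin{example}
Let $\mathbb S=\{1,2\}$, $\beta=\gamma=0$, $\alpha_1=2$ and
$\alpha_2=2+\varepsilon\cos3x$. For $\varepsilon=0$, the solution starting from
$\sin nx$ decays for every $n\ge2$. Now let $0<\varepsilon<1$. Formula
\eqref{fk} on the chamber shows that $\Lambda_1+\dots+\Lambda_q$ differs from
$\sum_{n\le q}(2-n^2)$ by at most $q\varepsilon$. So
$\Lambda_1\ge1-\varepsilon>0$ and $\Lambda_3\le-7+5\varepsilon<0$. Since $k=3$,
the solution starting from $\sin nx$ decays a.s.\ if $3$ divides $n$, and
otherwise grows a.s.\ at the rate $\Lambda_1$. This holds for all switching
rates. No deterministic datum has the exponent $\Lambda_2$.
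\end{example}

\section{Switching-diffusion SPDEs with Jumps on Planar Domains}

In this section $d=2$. Let $\nu$ be the inner unit normal and $\kappa$ the
curvature of $\partial\cO$, with the sign which is positive for a disc. We call
$\cO$ a \emph{band} if, for some boundary component $\Gamma$ and some $l>0$,
the map $(p,s)\mapsto p+s\nu(p)$ is a diffeomorphism of $\Gamma\times[0,l]$
onto $M$. A band has exactly one hole.

Let $G$ be the group of Euclidean isometries which preserve $\cO$, $\alpha_1$
and every member of $\cC$. It is compact, and acts on $H$ by $U_gu=u\circ g$.
Let $H=\bigoplus_\chi H_\chi$ be the decomposition into real isotypic
components.

\begin{theorem}\label{plane}
Let (H1)--(H3) hold with $d=2$. If $\cO$ is a band, assume in addition that
some member of $\cC$ is not a function of $s$ alone. Then:
\begin{enumerate}
\item[(i)] $\cN$ is the weakly closed span of $\{U_g:g\in G\}$.
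\item[(ii)] There are constants $\Lambda_\chi$ such that, for every
deterministic $u\ne0$,
\begin{equation*}
\lim_{t\to\infty}\frac1t\ln\|X(t)\|=\sup\{\Lambda_\chi:u\not\perp H_\chi\}
\quad\text{a.s.}
\end{equation*}
We have $\Lambda_\chi=\Lambda_1$ for the trivial representation, and
$-\infty\le\Lambda_\chi\le\Lambda_2<\Lambda_1$ for all the others.
\end{enumerate}
In particular, $\Lambda(u)<\Lambda_1$ if and only if the average of $u$ over
$G$ is zero, and \eqref{all} holds if and only if $G$ is trivial.
\end{theorem}

The proof rests on the following classification.

\begin{lemma}\label{geometry}
Let (H1) hold with $d=2$, and consider an equidistant partition of $M$ with
more than one leaf. Then either
\begin{enumerate}
\item[(a)] the leaves are the orbits of a finite group of Euclidean isometries
of $\cO$, or
\item[(b)] $\cO$ is a disc or a band, and each curve parallel to the boundary
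lies in one leaf.
\end{enumerate}
\end{lemma}

\begin{proof}
Shortest paths in $M$ are $C^1$, and their unit tangents are Lipschitz with
constant $\max|\kappa|$; see \cite{abb}. So if an inner point of a shortest
path lies on $\partial\cO$, then the path is tangent to $\partial\cO$ there,
and $\kappa\le0$ at that point. Let $\mathcal H^2$ denote two-dimensional
Hausdorff measure on $Y$.

\medskip
\noindent\textbf{Case A: $\mathcal H^2(\sigma\cO)>0$.} We prove (a).

\smallskip
\emph{Step A1: local structure in $\cO$.} Let $\cO'$ be the set of points of
$\cO$ all of whose neighbourhoods have images of positive measure. It is
nonempty and closed in $\cO$. Let $x_0\in\cO'$ and $B=B(x_0,R)$, where
$B(x_0,10R)\subset\cO$. For a leaf $L$ and $z\in L\cap B$, put
\begin{equation*}
K_z=\{x:\rho_L(x)=|x-z|\le2R\}.
\end{equation*}
For $x\in B$, a point of $L_x$ nearest to $z$ lies in $K_z$. So
$\sigma K_z\supset\sigma B$, and $K_z$ has area at least
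$\mathcal H^2(\sigma B)>0$. Distinct sets $K_z$ meet only where $\rho_L$ is not
differentiable, hence in a null set. Therefore every leaf meets $B$ in a finite
set.

Now let $x\sim x'$ be points of $\cO$, each with a neighbourhood meeting all
leaves in finite sets. For small $t$, the circles of radius $t$ about $x$ and
$x'$ are components of $\{\rho_{L_x}=t\}$, which is a union of leaves. By path
lifting, their arclength parametrizations satisfy the hypotheses of Lemma
\ref{lines}. Together with (E2), this gives:
\begin{enumerate}
\item[($*$)] If $z\in B(x,t)$ and $z'\in B(x',t)$ are equivalent, there is an
isometry $g$ with $gx=x'$ and $gz=z'$ which maps every point of $B(x,t)$ to an
equivalent point.
\end{enumerate}
Take $x=x'$. We see that in $B(x,t)$ the leaves cut out the orbits of a finite
group $G_x$ of isometries fixing $x$. Call a point of $\cO$ \emph{regular} if
$\sigma$ is injective near it; then $\sigma$ is isometric on a smaller
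neighbourhood. Regular points are dense near $x$, so $x\in\cO'$. It follows
that $B\subset\cO'$. Thus $\cO'=\cO$, and ($*$) holds for all equivalent pairs
in $\cO$.

\smallskip
\emph{Step A2: the leaves have bounded cardinality.} A regular point is not
equivalent to a boundary point $p$. Otherwise, the images of two short
perpendicular segments centred at it would lift to two shortest paths through
$p$. Both would be tangent to $\partial\cO$, which is impossible since $\sigma$
does not increase distances.

So the leaf of a regular point is a compact discrete subset of $\cO$. It is
finite, and by ($*$) it consists of regular points. By (E1), its cardinality is
locally constant on the regular set. The remaining points of $\cO$ lie on the
mirrors or at the rotation centres of the groups $G_x$, and mirror images are
equivalent. As $\cO$ is connected, the cardinality has a single value $q$ on
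the regular set. By density and (E1), every leaf has at most $q$ points.

\smallskip
\emph{Step A3: $\partial\cO$ is a union of leaves.} Let $\Sigma$ be the set of
boundary points which are equivalent to interior points. By (E1), it is open in
$\partial\cO$.

For $p\in\partial\cO$ put $S_t(p)=\{\dist(\cdot,p)=t\}$. Almost everywhere, the
gradient of $\dist(\cdot,p)$ is the final tangent of a shortest path, so it
differs from the radial unit vector by $O(|x-p|)$. After flattening the
boundary, $S_t(p)$ is therefore a Lipschitz graph over the polar angle, for
small $t$. It is an arc of length $|S_t(p)|=\pi t+o(t)$ which meets
$\partial\cO$ only at its ends, one on each side of $p$. It is a component of
$\{\rho_{L_p}=t\}$, so by path lifting and Lemma \ref{lines} it is folded into
some number $k'\le q$ of pieces.

Let $p\in\Sigma$, say $p\sim x\in\cO$. Apply Lemma \ref{lines} to $S_t(p)$ and
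the circle of radius $t$ about $x$. We find that $2\pi t$ is an integer
multiple of $2|S_t(p)|/k'$. As $k'\le q$, this forces $|S_t(p)|=\pi t$ for
small $t$. But $S_t(p)$ is shorter than a semicircle if $\kappa(p)>0$, and
properly contains one if $\kappa(p)<0$. Hence $\kappa=0$ on $\Sigma$.

Next let $p\in\partial\cO\setminus\Sigma$, so that $L_p\subset\partial\cO$. We
claim that, for small $t$, either both ends of $S_t(p)$ lie in $\Sigma$ or
neither does. If $k'\ge3$, both are equivalent to inner points of the arc. If
$k'=2$, they are equivalent to each other. If $k'=1$, an end lying in $\Sigma$
is equivalent to an inner point of some $S_t(p')$ with $p'\in L_p$. By Lemma
\ref{lines}, $S_t(p')$ has a fold at that point and its pieces have length
$|S_t(p)|$. Then $|S_t(p')|\ge2|S_t(p)|$, which is false for small $t$. This
proves the claim.

By the claim and the openness of $\Sigma$, a nontrivial arc contained in
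$\overline\Sigma$ extends within $\overline\Sigma$ beyond each of its ends. If
$\Sigma$ were nonempty, $\overline\Sigma$ would thus contain a whole boundary
component, on which $\kappa=0$. So $\Sigma$ is empty.

\smallskip
\emph{Step A4: the local isometries are global.} Let $x\sim x'$ be regular, and
take $g$ from ($*$). Let $\mathcal W$ be the interior of
$\{z\in\cO:gz\in M,\ gz\sim z\}$. If $z\in\cO\cap\overline{\mathcal W}$, then
$gz\sim z$, and $gz\in\cO$ by Step A3. Take $g'$ from ($*$) for the pair
$z,gz$. The isometry $g'^{-1}g$ fixes $z$, and it moves each point of a
nonempty open set near $z$ within its $G_z$-orbit. So it belongs to $G_z$, and
$z\in\mathcal W$. Hence $\mathcal W=\cO$ and $g\cO\subset\cO$. The same holds
for $g^{-1}$.

The isometries of $\cO$ which preserve every leaf thus form a group which acts
transitively on each regular leaf. The action there is free, so the group is
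finite. By density and (E1), it is transitive on all leaves.

\medskip
\noindent\textbf{Case B: $\mathcal H^2(\sigma\cO)=0$.} We prove (b).

\smallskip
\emph{Step B1: $Y$ is a segment or a circle.} For any leaves $L,L'$, the map
$(\rho_L,\rho_{L'})$ sends $\cO$ to a null set. By the area formula,
$\nabla\rho_L$ and $\nabla\rho_{L'}$ are parallel almost everywhere.

Let $z$ be an inner point of a horizontal segment $[x,x']\subset\cO$. Shortest
paths have no corners, so $[z,x]$ is the only shortest path from $z$ to $L_x$.
Near $z$, therefore, $\nabla\rho_{L_x}$ is close to the direction of the
segment. So $\rho_{L_x}$ and the linear coordinate perpendicular to the segment
form a bi-Lipschitz chart. In this chart no $\rho_L$ depends on the second
coordinate. Hence each point near $z$ is equivalent to a point of the segment.
Since $\sigma$ is open, the image of the open segment is open in $Y$.

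Let $\eta\in\sigma\cO$. By lifting, every short geodesic near $\eta$ is open in
$Y$ once its ends are removed. If $\eta$ is an inner point of a geodesic, it
thus has a neighbourhood isometric to an open interval. If it is not, fix a
short geodesic $I$ starting at $\eta$, and $\eta_1\in I\setminus\{\eta\}$ very
close to $\eta$. A geodesic from $\eta_1$ to any $\eta_2\ne\eta$ close to
$\eta$ avoids both ends of $I$, so it stays in $I$. Then $\eta$ has a
neighbourhood isometric to a half-open interval.

So $\sigma\cO$ is a connected one-dimensional Riemannian manifold, possibly
with boundary. Paths in $M$ can be pushed into $\cO$ with an arbitrarily small
change of length, so $Y$ is its completion. Hence $Y$ is a segment or a circle.

Folding the circle in two if necessary, we obtain a $1$-Lipschitz map
$\rho:M\to[0,h]$ whose level sets consist of one or two leaves. Every point
lies on a \emph{ray}, by which we mean a path of length $h$ joining
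$\{\rho=0\}$ and $\{\rho=h\}$. The set $Z=\rho^{-1}\{0,h\}$ has empty interior.
A unit speed path along which $\rho$ increases or decreases with unit rate is
part of a ray, and rays are shortest paths. If such a path arrives at
$x\notin Z$, it therefore continues beyond $x$, and it continues straight if
$x\in\cO$. If $x\in\partial\cO\setminus Z$, then the path is tangent to
$\partial\cO$, and $\kappa(x)\le0$.

\smallskip
\emph{Step B2: pencils.} A \emph{pencil} is a smooth family of half-lines
$\Psi(w,s)=a(w)+se(w)$, $|e(w)|=1$, of one of two kinds. The first kind
consists of the inner normals to an open boundary arc contained in $Z$. These
begin as rays, since a ray realizes the distance to the level set where it
starts. The second kind consists of the half-lines from one point of
$Z\cap\partial\cO$ in an open interval of inward directions. Here we require
that they begin as rays, locally uniformly in $w$.

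Suppose that $\Psi$ is a local diffeomorphism of $I\times(0,T)$ into $\cO$. We
claim that $\rho(\Psi(w,s))$ is there a function of $s$ alone, with slopes
$\pm1$ which change sign exactly at the multiples of $h$. Between these
multiples the rays continue straight. At a multiple $s_0<T$ the curve
$\Psi(I,s_0)$ lies in $\{\rho=0\}$, say. Approach $x=\Psi(w,s_0)$ from the far
side by points outside $Z$. The paths along rays from these points to
$\{\rho=h\}$ do not meet the curve, and a subsequence of them converges to a
ray starting at $x$. This ray is normal to the curve. It cannot point
backwards, for then the approximating paths would cross the curve. So it
continues the line, and the claim follows by induction.

Let $l(w)$ be the first $s>0$ with $\Psi(w,s)\in\partial\cO$. Call $w$
\emph{good} if $\Psi$ has no critical point in $\{w\}\times(0,l(w)]$. For the
first kind this means $l\kappa<1$, and for the second kind it always holds. We
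show that \emph{near a good $w_0$ the function $l$ is constant, and the lines
meet $\partial\cO$ orthogonally}.

If the line $w_0$ meets $\partial\cO$ transversally, then $l$ is smooth near
$w_0$. A piece of a ray can arrive transversally only at a point of $Z$, so
$l(w)\in h\mathbb Z$. Thus $l$ is constant near $w_0$, and the lines arrive
orthogonally.

Suppose instead that the line $w_0$ first meets $\partial\cO$ tangentially, at
$z$. The nearby lines on the side of the outer normal at $z$ pass through
points outside $M$ close to $z$. So they first meet $\partial\cO$ close to $z$,
and they are good. By Sard's theorem some of them, arbitrarily close to $w_0$,
arrive transversally and hence orthogonally. This is impossible near $z$. Note
that this argument uses only the lines on one side of $w_0$.

\smallskip
\emph{Step B3: good normals fill whole boundary components.} Let $\cV$ be the
interior of $Z\cap\partial\cO$ relative to $\partial\cO$. It contains
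$\{\kappa>0\}$. Let $\cV_0\subset\cV$ be the set of points whose normal is
good. By Step B2 it is open, and $l$ is locally constant on it. We show that it
is a union of boundary components.

Let $p$ be an end of an open arc $J\subset\cV_0$ on which $l=l_0$ and, say,
$\rho=0$. The opposite boundary arc has curvature $-\kappa/(1-l_0\kappa)$. This
is bounded, so $l_0\kappa(p)<1$. Hence the normals from $J$ fill one side of
the chord $[p,p']$, where $p'=p+l_0\nu(p)$.

There is also a pencil on the other side of the chord. This is clear if
$p\in\cV$, so let $p\notin\cV$. On $\partial\cO\setminus Z$ the derivative of
$\rho$ along the boundary is $\pm1$, and by Darboux's theorem it has a constant
sign on each component. So each component is a ray without its ends, and has
length $h$. It follows that one of them starts at $p$, in the tangent direction
$\tau$ pointing away from $J$. By continuity, the normal at $p$ also begins as
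a ray. These two rays realize the distance to $\{\rho=0\}$, so the zeros $z$ of
$\rho$ near $p$ satisfy
\begin{equation*}
(z-p)\cdot\tau\le o(|z-p|),\qquad(z-p)\cdot\nu(p)\le o(|z-p|).
\end{equation*}
Since $z\in M$, this gives $(z-p)/|z-p|\to-\tau$ as $z\to p$. Let $e$ be a unit
vector strictly between $\tau$ and $\nu(p)$. For small $s$, locally uniformly
in $e$, the zero nearest to $p+se$ is then $p$. So these half-lines form a
pencil of the second kind.

If the chord met $\partial\cO$ between $p$ and $p'$, it would do so
tangentially, with the outer normal pointing away from the side filled from
$J$. The last part of Step B2 excludes this. If $p\in\cV$, we conclude that
$l(p)=l_0$ and $p\in\cV_0$. If $p\notin\cV$, Step B2 for the pencil from $p$
shows that the boundary on one side of $p'$ is a circle of radius $l_0$ about
$p$. Continuity of the curvature at $p'$ then gives
$-\kappa(p)/(1-l_0\kappa(p))=1/l_0$, which has no solution. Thus $p\in\cV_0$.

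\smallskip
\emph{Step B4: conclusion.} Suppose that $\cV_0$ contains a boundary component
$\Gamma$. Then $\Psi:\Gamma\times[0,l_0]\to M$ is a local diffeomorphism of
manifolds with boundary, hence a covering. The map $\Psi(\cdot,l_0)$ reverses
the boundary orientation and has no fixed point, so it cannot map $\Gamma$ to
itself. The points of $\Gamma$ therefore have only one preimage, and $\cO$ is a
band.

Suppose that $\cV_0$ is empty. Then $\kappa$ takes no value in
$(0,1/\operatorname{diam}\cO)$. So $\kappa>0$ on the whole outer boundary
$\Gamma$, which bounds a strictly convex set $K$. Each segment
$\{p+s\nu(p):0<s<1/\kappa(p)\}$, $p\in\Gamma$, lies in $\cO$, and by Step B2 it
consists of pieces of rays.

Assume that $\Gamma$ is not a circle, and let $R_0$ be the inradius of $K$. The
length of $\Gamma$ exceeds $2\pi R_0$, so $1/\kappa>R_0$ on some open arc. For
$p$ in this arc, the largest disc in $K$ tangent at $p$ touches $\Gamma$ at a
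second point $p'$. Near its centre $x$, the function $\rho$ depends only on the
coordinate $s$ of the pencil at $p$, while it changes with unit rate along
$[p',x]$. Hence $p,x,p'$ are collinear, and the disc is the unique largest disc
in $K$. So the whole arc lies on a circle of radius $R_0$, a contradiction.
Thus $\Gamma$ is a circle, and $\cO$, which contains all its open radii, is a
disc.

In both cases $\rho$ is constant on the parallel curves, by Step B2. These
curves are connected, so each lies in one leaf.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}]
Clearly $U_g\in\cN$ for $g\in G$. By Theorem \ref{criterion} and (H3), Lemma
\ref{geometry} applies to the partition of the equation.

In case (a), let $G_0$ be the finite group. Lemma \ref{local} applies near
almost every point, so $\alpha_1\in\cD$ and $G_0\subset G$. Given $P\in\cN$,
the same lemma provides a ball $B$ and constants $p_g$ with
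$\mathbf 1_B(P-\sum_{g\in G_0}p_gU_g)=0$. By \eqref{sep}, $P=\sum p_gU_g$,
which proves (i).

In case (b), our assumption excludes a band, so $\cO$ is a disc $\{|x|<R\}$.
The leaves are unions of circles and induce an equidistant partition of
$[0,R]$. This interval is thus folded into some number $k'$ of pieces. Let
$z_1(s)=s,z_2(s),\dots,z_{k'}(s)$ be the radii equivalent to $s\in(0,R/k')$. In
polar coordinates $(z,\vartheta)$, multiplication by $z^{1/2}$ turns $A$ into
$\partial_z^2+T(z)$, where
\begin{equation*}
T(z)=z^{-2}\big(\partial_\vartheta^2+\tfrac14\big)+\alpha_1(z,\cdot).
\end{equation*}
Repeat the proof of Lemma \ref{local} in the variable $s$, with the test
functions multiplied by trigonometric polynomials. It shows that each
$P\in\cN$ is a matrix of bounded operators $P_{ab}$ on $L^2(S^1)$ which do not
depend on $s$, and that
\begin{equation}\label{radial}
P_{ab}T(z_b(s))=T(z_a(s))P_{ab}
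\end{equation}
as forms on trigonometric polynomials. Take $b=1$, multiply by $s^2$ and let
$s\to0$. Since $\partial_\vartheta^2+\frac14$ is invertible, we find that
$P_{a1}=0$ for $a\ne1$, and that $P_{11}$ commutes with
$\partial_\vartheta^2$. The same holds for $P^*$. So $\cD$ contains all
continuous radial functions supported in $\{|x|<R/k'\}$, which forces $k'=1$.

Now \eqref{radial} gives $\alpha_1\in\cD$. Thus all coefficients are radial,
$G=O(2)$, and $\cN$ consists of the operators in $\vartheta$ which commute with
$\partial_\vartheta^2$. The eigenspaces of $\partial_\vartheta^2$ carry
inequivalent absolutely irreducible representations of $O(2)$, so (i) holds in
this case too.

Finally, $\Lambda(U_gu)=\Lambda(u)$ for $g\in G$. By Lemma \ref{filtration} and
(i), the projection onto $\{\Lambda\le a\}$ therefore lies in the centre of
$\cN$, so it is a sum of isotypic projections. This gives the formula in (ii),
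with $\Lambda_\chi=\ln\|\Xi|_{H_\chi}\|$. By Lemma \ref{simple}, the top
eigenvector of $\Xi$ is simple and nonnegative, hence fixed by $G$. The
remaining assertions follow.
\end{proof}

Our last example shows that bands cannot be included without the additional
assumption.

\begin{example}\label{band}
Let $\cO$ be a band along a smooth closed curve $\Gamma$ which has no Euclidean
symmetry, so that $G$ is trivial. In the coordinates $(p,s)$ put
\begin{equation*}
\psi=(1-s\kappa(p))^{-1/2},\qquad\alpha_1=-\Delta\psi/\psi,
\end{equation*}
and let the members of $\cC$ be any continuous functions of $s$ satisfying (H2)
and (H3). Since $|\nabla s|=1$ and $\Delta s=-\kappa/(1-s\kappa)$, we have
$2\nabla\psi\cdot\nabla s+\psi\Delta s=0$. Hence
\begin{equation*}
A\big(\psi\,v(s)\big)=\psi\,v''(s).
\end{equation*}
The closed span $V$ of the eigenfunctions $\psi\sin(n\pi s/l)$ consists of all
functions $\psi\,v(s)$ with $v\in L^2(0,l)$, and is a proper invariant
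subspace. By Lemma \ref{simple}, the top eigenvector of $\Xi$ lies in $V$ or in
$V^\perp$, and it is not orthogonal to $\psi\in V$. So it lies in $V$. Every
$u\in V^\perp$ therefore has $\Lambda(u)\le\Lambda_2<\Lambda_1$, although the
equation has no Euclidean symmetry.
\end{example}

\end{document}
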